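# Superoptimal solutions beyond half integrality: a trichotomy for extensions of binary 2var programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum showed that binary programs with constraints $ax+by\le z+c$, each with its own variable $z$, have half integral superoptimal solutions computable in polynomial time. These are feasible fractional solutions that cost no more than the integer optimum. We ask which denominators a polynomial time algorithm can achieve when a fixed finite list of longer inequalities, with or without a variable $z$, is allowed as well.

For binary variables with weights of either sign there are three cases, recognized from the 0/1 solutions of each inequality. In the first, a constant denominator is achievable. In the second, a denominator linear in the number of constraints is achievable, but no constant one unless P = NP. In the third, a polynomial denominator is achievable if and only if the shortest lattice vector can be approximated within a polynomial factor. The lattice hardness extends to the standard formulations of feedback vertex set, $k$-center and maximum acyclic subgraph. For these formulations it answers Hochbaum's question on half integrality in the negative, unless P = NP.

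## 1 Introduction

The method of [HMNT93, Hoc98] returns a feasible fractional solution with two properties: its denominator is 2, and its cost is at most the integer optimum. The second property alone is easy to obtain by linear programming. With denominator 1 the task is integer programming itself. We study the range in between. If one more kind of inequality is added to the 2var constraints of [Hoc98], how large must the denominator become?

The algorithm need not return a vertex, or even an optimum of the relaxation, so bad vertices are no obstruction. Nor is the answer determined by the set of integer solutions. The feasible cut problem of [Hoc98], for instance, requires that at most one node of a commodity set be chosen. Here are three ways to write this for three nodes, with the effect of allowing each alongside the 2var constraints.

| Inequalities | Denominator achievable in polynomial time |
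|---|---|
| $x_i+x_j\le1$ for each pair | 2 |
| $2x_1+2x_2+3x_3\le3$ | linear, but not constant unless P = NP |
| $x_1+x_2+x_3\le1$ | polynomial if and only if shortest vectors have a polynomial factor approximation |

We prove that every finite list of inequalities behaves like one of these rows, with 2 possibly replaced by a larger constant.

**Earlier work.** The closest result we know is due to Dadush, Eisenbrand and Rothvoss [DER22]. For a convex body in $\mathbb R^n$ and any $k\ge5(n+1)$, they find a point with denominator $k$ or conclude that there is no integer point, in time $2^{O(n)}$. We consider the same task in polynomial time.

Kolmogorov [Kol12] characterized totally half integral relaxations by bisubmodularity, and [IWY16] constructs many further half integral relaxations. Those results concern the optima of relaxations and do not restrict other algorithms. Abdi et al. [ACGT23] solve linear programs over dyadic rationals, allowing exponentially large denominators. Del Pia [DP26] proves lattice hardness for integer programs under a different promise, Chvátal rank one. For a fixed denominator our task is a promise valued constraint problem [VZ21], and its hardness for equations $x_1+x_2+x_3=1$ follows from known methods [BBKO21]. To our knowledge the classification, its middle case and the equivalence with shortest vectors are new.

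### 1.1 The Structure of the Constraints

A program has binary *$x$-variables* and two kinds of constraints. A *hard* constraint is $a\cdot x\le c$. A *soft* constraint is $a\cdot x\le z+c$, where $z\ge0$ is an integer variable used in no other constraint. We minimize $\sum w_jx_j+\sum e_iz_i$, where $e_i\ge0$ and the $w_j$ have either sign. All data are integers. A constraint is *2var* if it has at most two $x$-variables.

A *type* is a hard or soft inequality with fixed nonzero coefficients $a_1,\dots,a_r$ and fixed $c$. It may be applied to any $r$ distinct $x$-variables. For a finite set $\Gamma$ of types, IP2($\Gamma$) is the class of programs in which each constraint is 2var or has a type in $\Gamma$. Let $m\ge1$ bound the number of constraints of the latter kind, and let $A$ be the largest $\|a\|_1$ in $\Gamma$. Note that $r\le A$.

Write $h(x)=c-a\cdot x$. The *tight points* of a type form the set
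$$T=\{v\in\{0,1\}^r:h(v)=0\}.$$
A hard type has one *side*, the set of 0/1 points with $h\ge0$. A soft type has a second side, the set of 0/1 points with $h\le0$. To *center* at a 0/1 point $u$ is to complement the variables with $u_j=1$, so that $u$ becomes the origin.

**Definition 1.** *A type is **simple** if, after centering at any tight point, each side is closed under the coordinatewise operations $\wedge$ and $\vee$.*

**Definition 2.** *A type is **median** if the coordinatewise majority of any three tight points is tight.*

Both conditions hold when $T$ is empty. Simple types are median. Indeed, for tight $v,v'$ the numbers $h(v\wedge v')$ and $h(v\vee v')$ are nonnegative and sum to zero, so the centered set $T$ is closed under $\wedge$ and $\vee$.

### 1.2 The Main Theorem

A feasible solution of the linear relaxation *has denominator $k$* if all its entries are multiples of $1/k$. It is *superoptimal* if its cost is at most the integer optimum OPT. Let $N$ denote the input length and let $k(N)$ be nondecreasing. A class *admits denominator $k(N)$* if some polynomial time algorithm finds a superoptimal solution with denominator at most $k(N)$ whenever an integer solution exists.

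To *approximate SVP within $\gamma(n)$* is to find, in polynomial time, a nonzero vector of a given rational lattice in $\mathbb R^n$ that is at most $\gamma(n)$ times as long as the shortest one. Call a class *lattice hard* if for each integer $p\ge2$ there is a constant $C$ such that, if the class admits denominator $k(N)$, then SVP in the $\ell_p$ norm can be approximated within $4k(n^C)$.

Hair and Sahai [HS26] proved that for each $p>2$, SVP in $\ell_p$ is NP-hard to approximate within some fixed positive power of the dimension, under deterministic reductions. Hence for each lattice hard class there is an $\varepsilon>0$ such that it does not admit denominator $N^\varepsilon$ unless P = NP.

**Theorem 3.** *Let $\Gamma$ be a finite set of types.*

1. *If every type is simple, IP2($\Gamma$) admits a constant denominator. It admits denominator 2 if, in addition, every hard type has a tight point and every soft type has at least two.*
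2. *If every type is median, IP2($\Gamma$) admits denominator $2Am$. If some type is not simple, then*
   - *it admits no constant denominator unless P = NP;*
   - *for no $0<\varepsilon<1$ does it admit denominator $2^{(\log N)^{1-\varepsilon}}$, unless NP has deterministic quasi-polynomial time algorithms.*
3. *If some type is not median, IP2($\Gamma$) is lattice hard. It admits a polynomial denominator if and only if Euclidean SVP can be approximated within a polynomial factor.*

The last equivalence uses an upper bound that needs no assumption on the constraints.

**Theorem 4.** *If Euclidean SVP can be approximated within a nondecreasing factor $\gamma(n)$, then integer programs in $n$ explicitly bounded variables admit denominator $O(n^3\gamma(n)^2)$.*

## 2 The Algorithms

For parts 1 and 2 of Theorem 3 we use the usual *local relaxation*. It has a vector $x\in[0,1]^n$ and, for each constraint $i$, a probability distribution $\mu_i$ on the 0/1 assignments to its $x$-variables. The mean of $\mu_i$ agrees with $x$. If the constraint is hard, $\mu_i$ is supported on $h_i\ge0$. With $h^\pm=\max(\pm h,0)$, the cost is
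$$\sum_j w_jx_j+\sum_{i\text{ soft}}e_i\,\mathbb E_{\mu_i}h_i^-.$$
This is a linear program of polynomial size, and its optimum is at most OPT.

> 1. **Relax** the program to its local relaxation.
> 2. **Select** a point $(x,\mu)$ of the relaxation.
> 3. **Round** all coordinates of $x$ by one random function $g$, and set $z_i=h_i^-(g(x))$.
> 4. **Return** the cheapest feasible outcome.

**Fig. 1.** The scheme of Sections 2.1–2.3

### 2.1 Rounding

A *rounding* is a random nondecreasing function $g:[0,1]\to[0,1]$ such that, for each $t$, $\mathbb Eg(t)=t$ and almost surely $g(1-t)=1-g(t)$. It therefore fixes 0 and 1 and commutes with centering.

For even $k$ and $\omega$ uniform in $(0,1)$, put
$$g_k(t)=\frac{\lfloor kt/2+\omega\rfloor+\lfloor kt/2+1-\omega\rfloor}{k}.$$
This is a rounding to multiples of $1/k$, and $|g_k(t)-t|\le1/k$. The function $g_2$ is the threshold form of the monotonizing step in [HMNT93, Hoc98].

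When discussing one constraint we drop its index and restrict $x$ to its variables. We say that $g$ *respects* the constraint if
$$\mathbb E\,h^-(g(x))\le\mathbb E_\mu h^-.$$
If $g$ respects all constraints, the hard ones hold almost surely and the expected cost is at most that of $(x,\mu)$. The best outcome is then feasible and no more expensive than $(x,\mu)$.

Since $\mathbb Eh(g(x))=\mathbb E_\mu h$, the condition does not change when $h$ is replaced by $-h$. We shall verify it by means of two estimates.

For $0<\theta\le1$, let $x^\theta$ be the indicator of the level set $\{j:x_j\ge\theta\}$. If $0=t_0<\dots<t_l=1$ include all coordinates of $x$, then $g(x)=\sum_i(g(t_i)-g(t_{i-1}))x^{t_i}$. Convexity of $h^-$ gives
$$\mathbb E\,h^-(g(x))\le\int_0^1h^-(x^\theta)\,d\theta.\tag{1}$$
We also recall the uncrossing argument behind the Lovász extension [Lov83]. If a set $R$ of 0/1 points is closed under $\wedge$ and $\vee$, and $x\in\operatorname{conv}R$, then every $x^\theta$ lies in $R$. For among distributions on $R$ with mean $x$, one maximizing $\mathbb E\|v\|_1^2$ is supported on a chain, and so is the distribution of $x^\theta$.

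For the second estimate, take a constraint with a type in $\Gamma$ and put $S=\mathbb E_\mu|h|$. Choose the sign of $h$ so that $P=\mathbb E_\mu h^-\le S/2$. Then $h(x)=S-2P$. If $A\delta\le1$, we have
$$\|y-x\|_\infty\le\delta S\quad\Longrightarrow\quad h^-(y)\le2A\delta P,\tag{2}$$
because $h(y)\ge(1-A\delta)S-2P\ge-2A\delta P$.

**Lemma 5.** *Every rounding respects all 2var constraints, all simple hard constraints with $T\ne\emptyset$, and all simple soft constraints with $|T|\ge2$.*

*Proof.* With one variable, $\mu$ is the distribution of $x^\theta$ and (1) applies. With two, complement a variable if necessary so that the coefficients have opposite signs. Then $h(00)$ and $h(11)$ lie between $h(01)$ and $h(10)$ and have the same sum. Moving equal mass from $01,10$ to $00,11$ therefore does not increase $\mathbb E_\mu h^-$. This turns $\mu$ into the distribution of $x^\theta$, and (1) applies again.

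For a simple hard constraint, center at a tight point. All level sets of $x$ then satisfy $h\ge0$, so the right side of (1) is zero.

For a simple soft constraint, center at a tight point, which makes $h$ linear. Choose the sign of $h$ so that a coefficient of least absolute value, with index $j$, is negative. Regard 0/1 points as sets. If two indices $i,i'$ had positive coefficients, then $\{i,j\}$ and $\{i',j\}$ would satisfy $h\ge0$ and their intersection would not. There is a tight point $v\ne0$, so exactly one coefficient is positive. Thus
$$h=b_1x_1-\sum_{j\ge2}b_jx_j,\qquad b_j>0,\qquad 1\in v.$$
Suppose $j\notin v$. If $b_j\le b_1$, then $v$ and $\{1,j\}$ satisfy $h\ge0$ and their union does not. If $b_j>b_1$, they satisfy $h\le0$ and their intersection does not. So $v$ contains every index, and $h=\sum_{j\ge2}b_j(x_1-x_j)$.

Consequently $h^+\le\sum_{j\ge2} b_j(x_1-x_j)^+$, with equality at 0/1 points. The claim follows from the two-variable case. □

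Applying $g_2$ to an optimum of the local relaxation proves the statement on denominator 2.

### 2.2 Linear Denominators

**Lemma 6.** *If the type is median and $x\in\operatorname{conv}T$, then $h(g(x))=0$ almost surely for every rounding $g$.*

*Proof.* Center at a tight point. Then $h$ is linear, and $T$ is closed under $\wedge$, which is majority with the origin. Put two coordinates in the same class if they agree on all of $T$.

For a class $C$ that is not identically zero on $T$, let $v_C$ be the least tight point that equals 1 on $C$. A tight point equals 1 on $C$ exactly when it dominates $v_C$. Hence distinct classes have distinct points $v_C$, and every other class $C'$ on which $v_C$ equals 1 has $v_{C'}<v_C$. By induction on $\|v_C\|_1$, the equation $h(v_C)=0$ shows that the coefficients of $h$ sum to zero over $C$.

The point $x$ is constant on each class and vanishes on the identically zero coordinates. The same then holds for $g(x)$. □

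Suppose all types are median. Fix an integer $t$, and let $K$ be the set of points of the local relaxation with cost at most $t$. For each constraint with a type in $\Gamma$, the quantity $S_i=\mathbb E_{\mu_i}|h_i|$ is a nonnegative linear function on $K$. It is integral at integer solutions.

As long as some unmarked such constraint has $\max_KS_i<1$, mark it and add the equation $S_i=0$ to $K$. No integer solution is lost. If $K$ is empty at any stage, report OPT $>t$. Otherwise, at the end, average one maximizer of each unmarked $S_i$, or take any point of $K$ if all are marked. At the resulting point every $S_i$ is either 0 or at least $1/m$.

Apply $g_k$ with $k=2Am$. It respects the 2var constraints by Lemma 5, the marked ones by Lemma 6, and the unmarked ones by (2) with $\delta=1/(2A)$. There are $O(n)$ outcomes to try, so we find a solution of cost at most $t$.

Binary search now gives an integer $t$ for which we have a solution of cost at most $t$ and also know that OPT $>t-1$. That solution is superoptimal. This proves the upper bound in part 2.

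### 2.3 Constant Denominators

Lemma 5 leaves two kinds of simple types: those without tight points, and soft types with exactly one, such as $2x_1-x_2-3x_3\le z$. For the latter, $x$ may be arbitrarily close to the tight point, where a fixed grid loses the ratios between its coordinates. We therefore magnify one randomly chosen scale before rounding. The boundaries between scales are shifted at random, in the manner of [HM85].

Put $B=8A^2$, $L=2AB$, $Q=B^L$ and $k=Q^3$. Choose $\tau$ uniformly in $\{0,\dots,L-1\}$, and for $j\ge0$ let
$$s_j=B^{-\tau}Q^{-j-1},\qquad \pi_j=(s_j-s_{j+1})/s_0.$$
Thus $Q^{-2}\le s_0\le Q^{-1}$. Choose $J=j$ with probability $\pi_j$. For $0\le t\le s_0$ define
$$\phi(t)=\frac{\text{length of }[0,t]\cap[s_{J+1},s_J]}{\pi_J}.$$
Let $\phi(t)=t$ on $[s_0,1-s_0]$, and extend by $\phi(1-t)=1-\phi(t)$.

Take $g=g_k\circ\phi$, with $\omega$ independent of $\tau$ and $J$. Then $g$ is a rounding, even conditional on $\tau$, and $|g(t)-t|\le s_0+1/k\le2s_0$.

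**Lemma 7.** *This rounding respects every constraint whose type belongs to $\Gamma$ and is simple.*

*Proof.* Take $S$, $P$ and the sign of $h$ as in (2). If $T=\emptyset$ then $S\ge1$, and (2) with $\delta=2/B$ gives $h^-(g(x))\le4AP/B\le P$.

By Lemma 5 it remains to treat a soft type with one tight point. Center there. Now $h$ is linear, and $1\le|h|\le A$ at nonzero 0/1 points. In particular $\|x\|_\infty\le S$. We may assume $x\ne0$.

Let $R$ be the side $h\ge0$, and let $\Theta=\{\theta:x^\theta\notin R\}$. The mass of $\mu$ outside $R$ is at most $P$. Moving it to the origin changes each coordinate of $x$ by at most $P$, and gives a point whose level sets all lie in $R$. Hence $\Theta$ has length
$$|\Theta|\le rP\le AP.$$

Call $\tau$ *bad* if some coordinate of $x$ lies in some interval $(s_j/B,Bs_j)$. Each coordinate makes at most two values of $\tau$ bad, so this has probability at most $2A/L=1/B$. By (1), the bad values contribute at most $A|\Theta|/B\le A^2P/B$ to $\mathbb Eh^-(g(x))$.

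Fix a $\tau$ that is not bad. If $\|x\|_\infty\ge s_0$, then $Bs_0\le S$, and (2) gives $h^-(g(x))\le4AP/B$. Otherwise $s_{i+1}\le\|x\|_\infty<s_i$ for some $i$, and then $Bs_{i+1}\le S$. We bound the contribution of each value of $J$.

- If $J<i$, then $g(x)=0$.
- If $J=i$, then $\pi_i\phi(t)=(t-s_{i+1})^+$ at each coordinate $t$ of $x$. Also $\pi_i/k\le s_{i+1}$. Hence $\|\pi_ig(x)-x\|_\infty\le2s_{i+1}\le2S/B$. By linearity of $h$ and (2), $\pi_ih^-(g(x))\le4AP/B$.
- If $J=j>i$, put $v=x^{s_j}\ne0$. The coordinates of $x$ outside $v$ are at most $s_j/B$, so $\|g(x)-s_0v\|_\infty\le2s_0/B$. If $v\in R$, then $h(v)\ge1$ and therefore $h(g(x))\ge0$. If $v\notin R$, the contribution is at most $A(1+2/B)s_j$, and $(s_j,Bs_j]\subseteq\Theta$. These intervals are disjoint, so all $j>i$ together contribute at most
$$A(1+2/B)\frac{|\Theta|}{B-1}\le\frac{2A^2P}{B}.$$

In total, $\mathbb Eh^-(g(x))\le(3A^2+4A)P/B\le P$. □

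Apply $g$ to a rational optimum of the local relaxation. Once $s_J$ is below all nonzero values $x_j$ and $1-x_j$, the vector $\phi(x)$ no longer depends on $J$. The outcomes can therefore be listed in polynomial time. This proves part 1.

### 2.4 Arbitrary Programs

We need the preprocessing theorem of Frank and Tardos, including the decomposition from which they derive it.

**Lemma 8 [FT87].** *Given $\eta\in\mathbb Q^d$ and a positive integer $H$, one can find in polynomial time integer vectors $\bar\eta,\eta_1,\dots,\eta_l$, with $l\le d$ and entries of $\operatorname{poly}(d,\log H)$ bits, such that $\eta$ is a linear combination of the $\eta_i$ and, for every integer vector $b$ with $\|b\|_1\le H$,*

- *$\eta\cdot b$ and $\bar\eta\cdot b$ have the same sign;*
- *$\eta\cdot b=0$ implies $\eta_i\cdot b=0$ for all $i$.*

*Proof of Theorem 4.* We run Lenstra's algorithm [Len83] until it would have to branch, and then use a basis argument of [Kan87, LLS90]. By binary search on the cost, it suffices to find a point of small denominator in a rational polytope $K$, or conclude that $K$ has no integer point.

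Compute the affine hull of $K$. If it contains no integer point, stop. Otherwise parametrize its integer points by $\mathbb Z^d$, using the Hermite normal form. This parametrization takes points of denominator $k$ to points of denominator $k$. If $d=0$ we are done.

In the new coordinates, compute a nonsingular rational matrix $D$ such that $DK$ contains a unit ball and lies in the concentric ball of radius $\rho=O(d^{3/2})$ [GLS88, Section 4.6]. Let $\Lambda=D\mathbb Z^d$ and $\gamma=\gamma(n)$. Find a vector $y$ within a factor $\gamma$ of the shortest in the dual lattice $\Lambda^*$.

If $2\rho\|y\|<1$, then $y\cdot Dx$ takes at most one integer value on $K$. Either $K$ has no integer point, or we obtain an equation valid for all its integer points. Write this equation in the original coordinates. Use Lemma 8, with $b=(x,1)$ and $H$ determined by the variable bounds, to replace it by equations of polynomial size. These imply it and remain valid for the integer points. Add them and repeat. The dimension drops each time, and the description of $K$ stays polynomial.

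Otherwise construct a basis $b_1,\dots,b_d$ of $\Lambda$ as follows. Let $\Lambda_i$ be the projection of $\Lambda$ orthogonal to $b_1,\dots,b_{i-1}$. Choose a primitive $b_i^*\in\Lambda_i$ within a factor $\gamma$ of the shortest, and lift it to $b_i\in\Lambda$. Sizes stay polynomial if we take $b_i^*$ no longer than the longest column of $D$ and size-reduce $b_i$.

Let $M=\max_i\|b_i^*\|$ be attained at $i$, and let $\lambda_1$ denote shortest vector length. Minkowski's theorem gives $\lambda_1(\Lambda_i)\lambda_1(\Lambda_i^*)\le d$. Since $\Lambda_i^*\subseteq\Lambda^*$,
$$\frac1{2\rho}\le\|y\|\le\gamma\lambda_1(\Lambda_i^*)\le\frac{d\gamma^2}{M}.$$
Thus $k=\lceil M\sqrt d/2\rceil$ is $O(n^3\gamma^2)$. Nearest plane rounding [Bab86] finds a point of $\Lambda/k$ within distance $M\sqrt d/(2k)\le1$ of the center of the balls. That point lies in $DK$. □

## 3 The Lower Bounds

Constants, complemented variables and repeated variables may be substituted into a type: give each position a new variable and tie it down by 2var equations. Constant terms in the objective are harmless. We stop an algorithm when it exceeds its time bound and check its output, so we may also run it on programs with no integer solution.

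### 3.1 Types That Are Not Simple

A *label cover* instance has a bipartite graph with edge set $E$, a label set $\Sigma$, and a nonempty relation $\Pi_e\subseteq\Sigma^2$ for each edge. Its value is the largest fraction of the relations satisfied by a labeling of the vertices. By [ALMSS98, Raz98], for every $t$ a 3SAT formula of size $n$ can be converted in time $n^{O(t)}$ into an instance of value 1 if the formula is satisfiable, and of value at most $2^{-t}$ otherwise.

**Lemma 9.** *Suppose some type in $\Gamma$ is not simple. There is a constant $C$ with the following property. From a label cover instance and an integer $k$ one can construct in polynomial time a program in IP2($\Gamma$) and a number $b$ such that*

- *if the instance has value 1, then OPT $\le b$;*
- *if some solution with denominator at most $k$ has cost at most $b$, then the instance has value at least $(2k)^{-C}$.*

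*Proof.* Center at a tight point where Definition 1 fails. Choose the sign of $h$ so that the offending side is $h\ge0$. Take $v,v'$ on that side with $h(v\wedge v')<0$ or $h(v\vee v')<0$.

Substitute $y_0$ at the positions common to $v$ and $v'$, $y_1$ at those in $v$ only, $y_2$ at those in $v'$ only, and 0 elsewhere. The inequality $h\ge0$ becomes
$$\alpha_0y_0\ge\alpha_1y_1+\alpha_2y_2,\qquad\text{where }\alpha_1,\alpha_2\le\alpha_0.\tag{3}$$
It holds at every binary solution of $y_0=y_1+y_2$. Moreover $\alpha_0<0$ or $\alpha_0<\alpha_1+\alpha_2$. For now we treat (3) as a hard constraint.

Introduce a variable $x_{i\sigma}$ for each vertex $i$ and label $\sigma$. For each edge $e=ij$ and pair $(\sigma,\sigma')\in\Pi_e$, introduce a *pair variable* bounded above by both $x_{i\sigma}$ and $x_{j\sigma'}$. A fractional solution defines lists $L_i=\{\sigma:x_{i\sigma}>0\}$. We label the vertices independently and uniformly from their lists, using any label when a list is empty.

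A *tree* on a set of variables is a binary tree with these variables as leaves, a new variable at each internal node, and (3) imposed on each internal node $y_0$ and its children $y_1,y_2$.

*Case 1: $\alpha_0<0$.* A positive node then has a positive child, and we can follow the reduction to monotone satisfying assignments in [ABMP01]. Build a tree on the pair variables of each edge and fix its root at 1. Minimize
$$\sum_{ij\in E}\sum_\sigma(x_{i\sigma}+x_{j\sigma}),$$
and put $b=2|E|$. A labeling of value 1 gives an integer solution of cost $b$.

In a solution as in the statement, every edge has a positive pair variable, and the average of $|L_i|+|L_j|$ over the edges is at most $2k$. Edge $ij$ is satisfied with probability at least $4/(|L_i|+|L_j|)^2$. By convexity the value is at least $k^{-2}$.

*Case 2: $0\le\alpha_0<\alpha_1+\alpha_2$.* All three coefficients are then positive. A node with a positive child is positive, and
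$$y_0\ge\rho\min(y_1,y_2),\qquad \rho=(\alpha_1+\alpha_2)/\alpha_0>1.$$
Pad $\Sigma$ to a field with $2^d$ elements, identified with the leaves of the complete binary tree of depth $d$. For each vertex $i$ and each bijection $\psi(\sigma)=\beta\sigma+\beta'$ of the field, build that tree with $x_{i\sigma}$ at leaf $\psi(\sigma)$. Minimize the negative of the sum of all pair variables, and put $b=-|E|$. Again a labeling of value 1 gives cost $b$.

Take a solution as in the statement, and let $l$ be the least integer with $\rho^l>k$. We claim $|L_i|\le4^l$. Suppose not, so that in particular $l\le d$. A random $\psi$ sends two distinct labels to a uniform pair of distinct leaves. The number of labels of $L_i$ below a given node of depth $l$ thus has mean $|L_i|2^{-l}>2^l$ and variance at most its mean. By Chebyshev's inequality it is zero with probability less than $2^{-l}$.

So in some tree all nodes of depth $l$ are positive, and hence at least $1/k$. The root is then at least $\rho^l/k>1$, a contradiction.

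At least $|E|$ pair variables are positive. The random labeling selects each of these pairs with probability at least $16^{-l}$, and it selects at most one pair per edge. The value is therefore at least $16^{-l}$. Since $\rho^{l-1}\le k$, this is at least $(2k)^{-C}$ for a suitable $C$.

Finally, suppose the type is soft, and let $h$ have its original sign. To impose the side $h\ge0$, add $Mz$ to the objective. To impose $h\le0$, add $M(z+h)$. Either penalty is nonnegative and can be made zero when its side is satisfied. It is at least $M/k$ when its side is violated at a point with denominator at most $k$. Take $M>kW$, where $W$ is the sum of the absolute coefficients of the objective without penalties. Then a solution with denominator at most $k$ and cost at most $b$ satisfies every copy of (3). □

Use Lemma 9 with $k=2^j$ and $t=\lceil C(j+2)\rceil$. The program has length $N=n^{O(j)}$, and an algorithm achieving denominator at most $2^j$ on it decides the formula. Constant $j$ proves the first lower bound in part 2. For the second take $j=\lceil(\log n)^{1/\varepsilon}\rceil$, so that $(\log N)^{1-\varepsilon}\le j$ for large $n$.

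### 3.2 Types That Are Not Median

A *partition system* consists of equations $y+y'=1$ and $y+y'+y''=1$ in binary variables. We regard it as a program with objective zero.

**Lemma 10.** *The class of partition systems is lattice hard.*

*Proof.* We first encode a system of inequalities in bounded integer variables as a partition system. Integer solutions will extend to 0/1 solutions, and solutions with denominator $k$ will decode to solutions with denominator $k$. For related encodings of linear programs see [PW19].

The equations $y+y'=1$ and $y+y'+y''=1$ force $y''=0$, so constants are available. Using a complement we can express $y=y'+y''$. Write all variables and slacks in binary, keeping the bounds among the inequalities. Each constraint becomes an equation between two sums of terms $2^iy$.

With new variables $u,u',s,c$, the equations
$$y=u+c,\qquad y'=u'+c,\qquad s=u+u'$$
imply $y+y'=s+2c$, and they have a binary solution for all binary $y,y'$. Working upward in $i$, use them to replace $2^iy+2^iy'$ by $2^is+2^{i+1}c$, until each side has at most one term for each $i$. The number of terms never changes and each occupied level retains one, so this takes polynomially many steps. Then equate the two sides level by level. This is the required encoding.

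Now let $\Lambda$ be a lattice, scaled to lie in $\mathbb Z^n$, with shortest $\ell_p$ length $\lambda$. Compute an LLL-reduced basis $b_1,\dots,b_d$ [LLL82], and write $v(\xi)=\sum\xi_jb_j$. We have $\|b_1\|_p\le2^n\lambda$ and $\prod\|b_j\|_2\le2^{d(d-1)/4}\det\Lambda$. A shortest vector has Euclidean length at most $\sqrt n\|b_j\|_2$ for every $j$. By Cramer's rule its coefficients therefore satisfy $|\xi_j|\le2^{n^2}$.

For each $i\le n$ and each power of two $1\le\rho\le2\|b_1\|_1$, form the system
$$v(\xi)_i\ge1,\qquad -\rho t_l\le n\,v(\xi)_l\le\rho t_l\quad(l=1,\dots,n),\tag{4}$$
$$t_l=\sum_{j=0}^njy_{lj},\qquad\sum_{j=0}^ny_{lj}=1,\qquad\sum_{l,j}j^py_{lj}\le(2n)^p,$$
in integers $|\xi_j|\le2^{n^2}$ and $0\le t_l\le n$, and binary $y_{lj}$.

Suppose $\lambda\le\rho<2\lambda$. For some $i$, a shortest vector $v$ or its negative gives an integer solution with $t_l=\lceil n|v_l|/\rho\rceil$, since then $\|t\|_p\le n+n^{1/p}$. Conversely, every fractional solution has $\|t\|_p\le2n$ by convexity, so $\|v(\xi)\|_p\le2\rho$. If it has denominator $k$, then $kv(\xi)$ is a nonzero lattice vector of length less than $4k\lambda$.

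By Lemma 8, the inequalities (4) can be replaced by inequalities of $\operatorname{poly}(n)$ bits that have the same solutions among points within the bounds and with denominator at most $2^n$. The resulting partition systems have length at most $n^C$.

Run the assumed algorithm on all of them. Output the shortest among $b_1$ and the nonzero lattice vectors found. If $k(n^C)\le2^n$, the preceding argument applies. Otherwise $b_1$ is already short enough. □

Suppose now that three tight points of some type have a majority $u$ that is not tight. After centering at $u$, the three points have disjoint supports. Substitute $y_1,y_2,y_3$ on these supports and 0 elsewhere. Since $h$ vanishes at all three points, it becomes
$$h=\kappa(1-y_1-y_2-y_3),\qquad\kappa\ne0.\tag{5}$$

Given a partition system, keep its two-variable equations and use this constraint for each three-variable equation. Add $h$ to the objective if the type is hard, and $2z+h$ if it is soft. At any feasible point the added term is at least $|h|$.

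If the system has a 0/1 solution then OPT $=0$, and every superoptimal solution satisfies all its equations. So IP2($\Gamma$) is lattice hard by Lemma 10. Each $z$ may be bounded by $\|a\|_1+|c|$, so Theorem 4 gives the converse in part 3. This completes the proof of Theorem 3.

## 4 Feedback Sets, Centers and Nonbinary Programs

The last paragraph of [Hoc98] asks for half integrality results for three problems that have 2-approximations. We take their standard formulations.

For weighted feedback vertex set in undirected graphs, and weighted feedback arc set in digraphs, the constraints are $\sum_{j\in C}x_j\ge1$ for every cycle, respectively directed cycle, $C$. Maximum acyclic subgraph is the latter problem with complemented variables. For $k$-center we minimize a radius $r$, subject to a budget on $\sum x_j$ and to $\sum_{j:d(i,j)\le r}x_j\ge1$ for every point $i$. Here $N$ is the length of the graph or metric instance.

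**Theorem 11.** *These formulations of feedback vertex set, maximum acyclic subgraph and $k$-center are lattice hard. In particular, none admits denominator 2 unless P = NP.*

*Proof.* Take a partition system with a 0/1 solution. Replace each occurrence of a variable by a fresh copy, tied to the original through two complementations. Now the three-variable equations are pairwise disjoint, no equation repeats a variable, and no two equations share two variables. Let $q$ be the number of equations.

*Feedback vertex set.* Make a vertex for each variable, weighted by the number of equations containing it. Make a triangle for each equation. For a two-variable equation the third vertex is new and has weight 2.

The objective is the sum of the left sides of the $q$ triangle inequalities, plus the values of the new vertices. So a feasible point of cost at most $q$ solves the partition system.

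Conversely, delete the variables equal to 1 in a 0/1 solution. This costs $q$ and leaves one edge of each triangle. The edges left by three-variable equations form a matching, and the others are pendant. The remaining graph is a forest, so OPT $=q$.

*Acyclic subgraph.* Orient each triangle cyclically and split each vertex into an arc carrying its weight. Give the other arcs weight 2. Each of these lies in exactly one of the $q$ directed hexagons that come from the triangles. The same argument applies to feedback arc sets, and complementing preserves denominators.

*Centers.* Make a point for each occurrence of a variable. The occurrences in one equation form a *group*. Consider the family consisting of all groups and all sets $\{o\}\cup(G'\setminus\{o'\})$, where $o,o'$ are occurrences of the same variable and $G'$ is the group of $o'$. Add a point for each set in this family.

Put distance 1 between any two occurrences, and between the point of a set and its members. All other distances are 2. With budget $q$, a 0/1 solution gives radius at most 1.

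Given a fractional solution of radius at most 1, move the value at the point of each set to one of its members. Every set now has total at least 1. By the budget, every group has total exactly 1. The other sets then give $x_o\ge x_{o'}$ for all ordered pairs of occurrences of a variable. We obtain a solution of the partition system with the same denominator.

Lemma 10 completes the proof in all three cases. □

The framework of [Hoc98] also allows nonbinary $x$-variables. There the middle case disappears for inequalities that can hold with equality.

**Corollary 12.** *Fix a hard or soft type with $r\ge3$ whose equation $a\cdot x=c$ has an integer solution $x^0$. Programs in bounded integer $x$-variables that use this type and 2var constraints are lattice hard, even with ranges bounded by a constant depending on the type.*

*Proof.* For binary $y_1,y_2,y_3$, impose the 2var equations
$$x_1=x_1^0+a_2a_3(y_1-1),\qquad x_2=x_2^0+a_1a_3y_2,\qquad x_3=x_3^0+a_1a_2y_3,$$
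and $x_j=x_j^0$ for $j>3$. This gives (5) with $\kappa=a_1a_2a_3$, and the reduction following (5) applies. □

## 5 Conclusions

For finite extensions of binary 2var programs, two closure tests on the individual inequalities decide whether superoptimal solutions can be found with constant denominators, with linear denominators, or only with the help of lattice approximation.

Three questions remain. In the middle case there is a gap between the lower bound $2^{(\log N)^{1-\varepsilon}}$ and the linear upper bound.

In the first case we have not determined the best constant. Unless P = NP, it cannot be bounded independently of $\Gamma$: the simple type $(k+1)(x_1+x_2+x_3)\le k+2$ is equivalent to $x_1+x_2+x_3\le1$ on points with denominator at most $k$.

Finally, the reductions for Theorem 3 use weights of both signs. We have not classified the programs with nonnegative weights only.
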